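\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Logit}{\texttt{Logit}}

\title{The Power of Active Multi-Task RLHF with General Reward Models:\\ Optimal Label Complexity and the Role of Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Active multi-task learning saves human labels by spending them on the source tasks that matter for a target task. Its guarantees have so far required a linear representation and diverse sources. We determine the label complexity of active multi-task reinforcement learning from human feedback (RLHF) for general reward classes, with no diversity condition. Suppose that the target reward lies in a class of complexity $D$ and is an unknown combination, of $\ell_1$-norm at most $L$, of $M$ source rewards that span $k$ dimensions. Let $C^*$ be the coverage coefficient. If each comparison is labeled once, active sampling can be useless: on a class of small ReLU networks, an $\varepsilon$-optimal policy requires order $C^*L^2MD\varepsilon^{-2}$ source labels when target labels are scarce. If comparisons can be labeled repeatedly, the product becomes a sum. Then $\tO(C^*L^2(M+D)\varepsilon^{-2})$ source labels and $\tO(C^*k\varepsilon^{-2})$ target labels suffice, and both bounds are optimal up to logarithms. Our algorithm learns the task relevance in polynomial time without consulting the reward class. We also describe the transition from $MD$ to $M+D$ as more replication is allowed.
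\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) fits a reward model to comparisons between responses. Labels from the population that one wants to serve are often scarce, while many related sources are available, such as other annotator pools, other criteria, or automated judges. Active multi-task learning tries to find out which sources are relevant and to spend the labeling budget on them.

\citet{CW24} analyzed this idea for $d$-dimensional linear rewards that share a $k$-dimensional subspace. If the target is a combination of $M$ sources with coefficients $\nu^*$, they find an $\varepsilon$-optimal policy from $\tO(C^*\|\nu^*\|_1^2k(d+M)\varepsilon^{-2})$ source labels and $\tO(C^*k\varepsilon^{-2})$ target labels. Their method first fits a model to every task and then reads the relevance from the fitted parameters. This first phase takes at least order $Md$ source labels and $d$ target labels, and more when the sources are not diverse. Reward models used in practice are nonlinear and very large, and fitting one for each task is the expense that we hoped to avoid. This raises a basic question. \emph{For a general reward class, can the relevant sources be found without learning all of them, and at what cost?}

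In this paper, we show that the answer depends on whether a comparison may be labeled more than once. Let $D$ be the complexity of the reward class, let $\|\nu^*\|_1\le L$, and write $\gamma=\varepsilon/\sqrt{C^*}$. Suppose that $\tO(k\gamma^{-2})$ target labels are available and that $D$ is much larger than $k$. Up to logarithms, the minimax number of source labels is $L^2\gamma^{-2}$ times the following quantity.
\begin{center}
\begin{tabular}{lll}
\hline
Allocation & Labels per comparison & Source complexity\\
\hline
fixed in advance & unlimited & $MD$\\
adaptive & one & $MD$\\
adaptive & $R$ per source, $2\le R\ll L^2/(k\gamma^2)$ & $D+M\min\{D,\,L^2/(R\gamma^2)\}$\\
adaptive & unlimited & $D+M$\\
\hline
\end{tabular}
\end{center}
Neither adaptivity nor replication helps alone in the worst case. Together they reduce the price of unknown relevance to that of estimating one number per source.

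The last row is our main result. It needs no model for the sources, no diversity condition and no burn-in, and its dependence on the nonlinearity of the sigmoid is also optimal. It does extend the protocol of \citet{CW24}, in which every label comes with a new comparison. The second row shows that some extension is necessary for general classes. The upper bounds in the first three rows assume a shared representation from a known class.

\subsection{Related Works}

\paragraph{Active Multi-task Learning.} The problem was introduced by \citet{CDJ22}, who left general representation classes open. \citet{WCJD23} proposed sampling in proportion to the $\ell_1$-minimal relevance and proved lower bounds for particular sampling rules. \citet{CHDJS23} treated continuous task spaces. The guarantees in these works are for linear representations and depend on a smallest singular value. Passive multi-task learning is much better understood \citep{TJJ20,DHKLL21,CCK26}. For fixed data sets, adapting to the unknown relevance of sources can be impossible \citep{HK22,HX26,CM26}. Our lower bounds also cover adaptive sampling.

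\paragraph{Preference Learning and Collaborative Learning.} We pass from rewards to policies by pessimism \citep{ZJJ23}, with a coverage coefficient as in \citet{ZUKLS24}. For limited replication we use the fit-and-test scheme of \citet{BHPQ17}. \citet{HSJ26} showed that testing becomes a bottleneck in such schemes under label noise.

\paragraph{Sublinear Algorithms.} Learning the relevance is a regression problem in which every attribute is noisy and must be paid for. Gradient methods for such problems \citep{CSS11,HK12} control the excess risk with a number of observations of order $\gamma^{-4}$. We reach $\gamma^{-2}$ by combining three known ideas. These are randomized solvers for matrix games \citep{GK95,CHW12}, measuring a few items precisely and many items crudely \citep{L87,AKO11}, and estimating a logarithm from runs of coin flips \citep{D59,OAM20}.

\subsection{Notations}

Let $[M]=\{1,\dots,M\}$, and let $\clip_b$ be the projection onto $[-b,b]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The letters $c$ and $c_1$ denote sufficiently small and sufficiently large absolute constants. The symbol $\tO$ also hides polylogarithmic factors in $M,L,\kappa,1/\gamma$ and $1/\delta$.

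\section{Preliminaries}

There are $M$ source tasks and a target task with index $0$. Task $m$ has a reward function $r_m(s,a)$. A comparison $x=(s,a^1,a^2)$ consists of a prompt and two responses, and is drawn from a distribution $Q$ on a set $\mathcal X$. For a reward $r$ put $f_r(x)=r(s,a^1)-r(s,a^2)$, and abbreviate $f_m=f_{r_m}$. A label $y\in\{0,1\}$ from task $m$ follows the Bradley--Terry model,
\[
\PP(y=1\mid x)=\mu(f_m(x)),\qquad \mu(t)=1/(1+e^{-t}).
\]
We write $\|f\|^2=\E_{x\sim Q}f(x)^2$, and $f_\nu=\sum_{m=1}^M\nu_mf_m$ for $\nu\in\mathbb R^M$.

\begin{assumption}\label{as:rank}
We have $|f_m|\le B$ on $\mathcal X$ for $0\le m\le M$, where $B\ge1$. The functions $f_1,\dots,f_M$ span a space of dimension at most $k$, where $k\le M$.
\end{assumption}

The rank condition holds whenever the sources are linear heads on a common $k$-dimensional representation, which may be arbitrary. It is vacuous for $k=M$. We set $\kappa=1/\mu'(B)$, so that $B\le\log\kappa$.

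\begin{assumption}\label{as:mix}
There is an unknown $\nu^*$ with $\|\nu^*\|_1\le L$ and $f_0=f_{\nu^*}$, where $L\ge1$.
\end{assumption}

\paragraph{Active Multi-task Learning.} At each step the learner chooses a task and requests a label, either on a new comparison drawn from $Q$ or on one drawn earlier. Labels are conditionally independent. This is the case when a task is a population of annotators or a randomized judge. The learner has \emph{replication $R$} if no drawn comparison receives more than $R$ labels from one source. It is \emph{fresh} if it never reuses a comparison, as in \citet{CW24}. It has \emph{budgets $(N,n)$} if it never uses more than $N$ source labels and $n$ target labels.

\paragraph{Learning Objective.} Fix a prompt distribution $\rho$ and a reference policy $\pi_{\rm ref}$, and let
\[
V_r(\pi)=\E_{s\sim\rho}\big[r(s,\pi(s))-r(s,\pi_{\rm ref}(s))\big].
\]
Let $\pi^*$ maximize $V_{r_0}$. A policy $\pi$ is $\varepsilon$-optimal if $V_{r_0}(\pi^*)-V_{r_0}(\pi)\le\varepsilon$.

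A function class has \emph{complexity $D$} if, for every $\alpha\in(0,1]$, it contains a sup-norm $\alpha$-net of size at most $(3B/\alpha)^D$. Every class of at most $e^D$ functions qualifies. So does every set of functions bounded by $B$ in a $D$-dimensional space.

\begin{assumption}\label{as:class}
The reward $r_0$ lies in a known class $\mathcal R$. The class $\mathcal F=\{f_r:r\in\mathcal R\}$ is bounded by $B$ and has complexity $D\ge1$. For some $C^*\ge1$,
\[
V_{r_0}(\pi^*)-V_r(\pi^*)\le\sqrt{C^*}\,\|f_r-f_0\|\qquad\text{for all }r\in\mathcal R.
\]
\end{assumption}

The bounds $B,k,L,D,C^*$ are known. The learner can compute expectations of known functions under $Q$ and $\rho$, which involves no labels. We assume that the optima in our algorithms are attained. Throughout, $\varepsilon\in(0,1]$ and
\[
\gamma=\varepsilon/\sqrt{C^*}.
\]

\section{Algorithm and Theory}

We first allow unlimited replication and prove matching upper and lower bounds. We then show what is lost when replication is restricted.

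\subsection{Results for the Unlimited Replication Setting}

\paragraph{Estimating a logit.} The subroutine $\Logit(m,x)$ requests $W=\tO(\kappa)$ labels $y_1,\dots,y_W$ from task $m$ on $x$ and returns
\begin{equation}\label{eq:logit}
Z=\sum_{i=1}^W\frac1i\Big(\one\{y_1=\dots=y_i=1\}-\one\{y_1=\dots=y_i=0\}\Big).
\end{equation}
This is a nearly unbiased estimate of $f_m(x)$, and its magnitude is only logarithmic.

\paragraph{Estimating the relevance.} A combination $f_\nu$ can be slightly wrong everywhere, or very wrong on a rare set. A few precise measurements detect the first kind of error, and many crude measurements detect the second. We therefore draw a \emph{panel} $x_1,\dots,x_P$ with levels $j=0,\dots,J$. Level $j$ consists of $4^j$ blocks of $h=\tO(k)$ comparisons, and each of its comparisons has weight $w_i=2^{-j}$. For a function or vector $g$ on the panel, define the norm
\[
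\|g\|_{(h)}=\text{the average of the $h$ largest numbers among }w_1|g(x_1)|,\dots,w_P|g(x_P)|.
\]
This norm will stand in for $\|g\|$. Minimizing $\|f_\nu-f_0\|_{(h)}$ over $\|\nu\|_1\le L$ is a zero-sum game. One player chooses a distribution $p$ on signed sources $(m,\omega)\in[M]\times\{\pm1\}$. The other chooses a distribution $q$ on signed comparisons $(i,\sigma)\in[P]\times\{\pm1\}$ from the set $\mathcal Q=\{q:\max q\le1/h\}$. Algorithm~\ref{alg:rel} solves this game from noisy entries. Its parameters are specified in Appendix~\ref{app:not}.

\begin{algorithm}[ht]
\caption{Model-Free Relevance Learning.}\label{alg:rel}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\gamma$, confidence $\delta$.
\STATE Draw the panel. For each $i$, let $z_i$ be the mean of $n_i$ calls to $\Logit(0,x_i)$.
\STATE Let $p_1$ and $q_1$ be uniform.
\FOR{$t=1,\dots,T$}
\STATE Draw $(i,\sigma)\sim q_t$. For every $m\in[M]$, get $Z_m=\Logit(m,x_i)$ and set $v_t(m,\omega)=\sigma w_i(\omega Z_m-z_i/L)$.
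\STATE Draw $(m,\omega)\sim p_t$ and one uniformly random block from each level. For every $i$ in these blocks, get $Z_i'=\Logit(m,x_i)$ and set $u_t(i,\sigma)=\sigma w_i^{-1}(\omega Z_i'-z_i/L)$. Set the other entries of $u_t$ to $0$.
\STATE Let $p_{t+1}\propto p_te^{-\eta v_t}$, $\tilde q\propto q_te^{\eta u_t}$ and $q_{t+1}=\arg\min_{q\in\mathcal Q}\KL(q\|\tilde q)$.
\ENDFOR
\RETURN $\hat\nu_m=\frac LT\sum_{t=1}^T\big(p_t(m,+1)-p_t(m,-1)\big)$ for $m\in[M]$.
\end{algorithmic}
\end{algorithm}

Since $|f_0|\le B$, predictions can be clipped. We therefore measure the truncated error
\[
\Err(\nu)=\big\|\min\{|f_\nu-f_0|,4B\}\big\|\ \ge\ \|\clip_B(f_\nu)-f_0\|.
\]

\begin{theorem}\label{thm:rel}
Suppose only Assumption~\ref{as:rank} holds, and let $L\ge1$. Algorithm~\ref{alg:rel} runs in polynomial time and uses
\[
\tO(\kappa L^2M\gamma^{-2})\text{ source labels}\qquad\text{and}\qquad\tO(\kappa k\gamma^{-2})\text{ target labels}.
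\]
Its output satisfies $\|\hat\nu\|_1\le L$. With probability at least $1-\delta$ we have $\Err(\hat\nu)\le\gamma+\xi$, where $\xi\ge0$ is a random variable with
\[
\E\xi\le12\min_{\|\nu\|_1\le L}\|f_\nu-f_0\|.
\]
In particular, $\xi=0$ under Assumption~\ref{as:mix}.
\end{theorem}

\paragraph{Estimating the reward.} Once $\hat\nu$ is known, the sources can answer in place of the target. Algorithm~\ref{alg:pol} samples them in proportion to $|\hat\nu_m|$, as in \citet{WCJD23} and \citet{CW24}, and fits a single model. If $\hat\nu=0$, it sets $Y=0$.

\begin{algorithm}[ht]
\caption{Active Multi-Task RLHF with a General Reward Class.}\label{alg:pol}
\begin{algorithmic}[1]
\STATE Get $\hat\nu$ from Algorithm~\ref{alg:rel} with accuracy $\gamma/10$ and confidence $\delta/2$.
\STATE Draw $\tO(D\gamma^{-2})$ new comparisons. For each such $x$, average $\tO(L^2)$ independent copies of $\|\hat\nu\|_1\,\mathrm{sign}(\hat\nu_m)\,\Logit(m,x)$, with $m$ drawn in proportion to $|\hat\nu_m|$. Let $Y$ be this average clipped to $[-2B,2B]$.
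\STATE Fit $\hat f\in\mathcal F$ to the pairs $(x,Y)$ by least squares.
\RETURN $\hat\pi=\arg\max_\pi\inf_{r\in\mathcal C}V_r(\pi)$, where $\mathcal C=\{r\in\mathcal R:\|f_r-\hat f\|\le\gamma/2\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:rank}, \ref{as:mix} and~\ref{as:class} hold. For every $\varepsilon\in(0,1]$, Algorithm~\ref{alg:pol} returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It has replication $\tO(\kappa L^2\gamma^{-2})$ and budgets
\[
N=\tO\big(\kappa C^*L^2(D+M)\varepsilon^{-2}\big),\qquad n=\tO\big(\kappa C^*k\varepsilon^{-2}\big).
\]
\end{theorem}

\begin{remark}
For linear rewards $D=d$. When $B$ is a constant, our $C^*$ corresponds to the coverage coefficient of \citet{CW24}, with features centered at $\pi_{\rm ref}$. Replication then removes the factor $k$ from their source bound, along with their burn-in and their dependence on diversity. The target bound never involves $D$.
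\end{remark}

\begin{remark}
Theorem~\ref{thm:rel} uses the sigmoid only through $\Logit$. If preference probabilities are mixed instead of rewards, define $f_m(x)=\E[2y-1\mid x]$ and let $\Logit$ return $2y-1$. The same proof applies without $\kappa$. In that version a source may be one person who always gives the same answer.
\end{remark}

\begin{proof}[\textbf{Proof Sketch of Theorems~\ref{thm:rel} and~\ref{thm:main}}]
If $\|g\|_{(h)}\le t$, then fewer than $h$ panel points have $w_i|g(x_i)|>t$. A VC bound at each level gives $\sum_j4^jQ(|g|>2^jt)\lesssim1$, and this controls the truncated $L^2$ norm (Lemma~\ref{lem:panel}). The panel has about $k\gamma^{-2}$ points, but an iteration reads only a $4^{-j}$ fraction of level $j$. The weight $2^{-j}$ cancels the resulting increase in variance. So $\tO(L^2\gamma^{-2})$ iterations, each with $\tO(M)$ calls, solve the game (Lemma~\ref{lem:game}). The remaining step is a slightly misspecified regression. Appendix~\ref{app:upper} gives the full proofs.
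\end{proof}

In all lower bounds we take $M,k,L\ge2$, $D\ge400$ and $\varepsilon\le1/8$. We call an algorithm \emph{successful} if it returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance that satisfies the assumptions.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:rank}, \ref{as:mix} and~\ref{as:class}, every successful algorithm with budgets $(N,n)$ satisfies the following, whatever its replication.
\begin{enumerate}
\item[(a)] If $k\le\min\{D,cL^2\gamma^{-2}\}$, then $n\gtrsim\kappa k\gamma^{-2}$.
\item[(b)] If $n\le c\kappa D\gamma^{-2}$, then $N\gtrsim\kappa L^2(D+M)\gamma^{-2}$.
\item[(c)] If $n\le c\kappa D\gamma^{-2}$ and the number of labels from each source is fixed in advance, then $N\gtrsim\kappa L^2MD\gamma^{-2}$.
\end{enumerate}
\end{theorem}

The condition on $n$ says that the target cannot be learned from its own labels. Thus Theorem~\ref{thm:main} is optimal up to logarithms in each of $\kappa,C^*,L,D,M,k$ and $\varepsilon$.

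\subsection{Results for the Limited Replication Setting}

In this section $B$ is an absolute constant, and the lower bounds take $B=1$. We also give the learner a class of representations.

\begin{assumption}\label{as:rep}
There is a known family of at most $e^D$ function spaces, each of dimension at most $k\le D$, one of which contains $f_1,\dots,f_M$.
\end{assumption}

The instances in Theorem~\ref{thm:lower}(b) and (c) satisfy this assumption as well.

\begin{theorem}\label{thm:fresh}
Under Assumptions~\ref{as:rank}, \ref{as:mix}, \ref{as:class} and~\ref{as:rep}, every successful fresh algorithm with $n\le cD\gamma^{-2}$ has
\[
N\gtrsim L^2MD\gamma^{-2}.
\]
This holds for a class whose functions $f_r$ are one-hidden-layer ReLU networks with $\lceil D\rceil$ free weights.
\end{theorem}

Uniform sampling attains this bound up to logarithms, as the proof of the next theorem shows. That theorem also covers intermediate replication. For $R=1$, both minima below are read as $D$.

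\begin{theorem}\label{thm:limited}
Suppose Assumptions~\ref{as:rank}, \ref{as:mix}, \ref{as:class} and~\ref{as:rep} hold, and let $R\ge1$.
\begin{enumerate}
\item[(a)] Some algorithm with replication $R$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, with budgets
\[
N=\tO\left(\frac{L^2}{\gamma^2}\Big(D+M\min\Big\{D,\ k+\frac{L^2}{(R-1)\gamma^2}\Big\}\Big)\right),\qquad n=\tO(k\gamma^{-2}).
\]
\item[(b)] Suppose that $D\ge c_1\log(ML/\gamma)$ and $n\gamma^2\le c\min\{D,\ L^2/(R\gamma^2\log(L/\gamma))\}$. Every successful algorithm with replication $R$ has
\[
N\gtrsim\frac{L^2}{\gamma^2}\Big(D+M\min\Big\{D,\ 1+\frac{L^2}{(R-1)\gamma^2}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gap}
Two labels per comparison already make the cost per source independent of $D$. Now take $n=\tO(k\gamma^{-2})$ and ignore logarithms. Parts (a) and (b) match for $R\le L^2/(k\gamma^2)$, and Theorems~\ref{thm:main} and~\ref{thm:lower} match for $R\ge L^2/\gamma^2$. For $R\ge2$ between these values, our bounds leave a gap of at most a factor $k$.
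\end{remark}

\begin{proof}[\textbf{Proof Sketch of Theorems~\ref{thm:lower}, \ref{thm:fresh} and~\ref{thm:limited}}]
For the source lower bounds we hide a weak copy of the target in one source. The learner must sample this source heavily, so it must sample a typical source until it could notice the copy. With fresh comparisons, noticing a hidden parity takes as many labels as learning it. With replication $R$, we construct $e^D$ sign patterns that look like a completely random pattern to the learner. The copy is then visible only through agreements between labels on the same comparison. For the upper bound, such agreements let us verify a fitted model on each source. We fit all unverified sources jointly, remove those that pass, and repeat. Appendices~\ref{app:lower} and~\ref{app:limited} give the full proofs.
\end{proof}

\section{Conclusion}

We determined the label complexity of active multi-task RLHF for general reward classes. With one label per comparison, finding the relevant sources can be as hard as learning all of them. With replication, it costs an additive term that does not depend on the reward model.

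Two questions remain. The first is to close the gap in Remark~\ref{rem:gap}. The second is whether the optimal bound can be reached in a few batches of labels, since Algorithm~\ref{alg:rel} uses $\tO(L^2\gamma^{-2})$ rounds.

\begin{thebibliography}{99}\small
\bibitem[Andoni et al.(2011)]{AKO11} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem[Blum et al.(2017)]{BHPQ17} A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. \emph{NeurIPS}, 2017.
\bibitem[Boucheron et al.(2005)]{BBL05} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.
\bibitem[Cai et al.(2026)]{CCK26} T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
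\bibitem[Cesa-Bianchi et al.(2011)]{CSS11} N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. \emph{IEEE Transactions on Information Theory}, 2011.
\bibitem[Chakraborty and Maity(2026)]{CM26} A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
\bibitem[Chen and Wang(2024)]{CW24} R. Chen and L. Wang. The power of active multi-task learning in reinforcement learning from human feedback. arXiv preprint, 2024.
\bibitem[Chen et al.(2022)]{CDJ22} Y. Chen, S. Du and K. Jamieson. Active multi-task representation learning. \emph{ICML}, 2022.
\bibitem[Chen et al.(2023)]{CHDJS23} Y. Chen, Y. Huang, S. Du, K. Jamieson and G. Shi. Active representation learning for general task space with applications in robotics. \emph{NeurIPS}, 2023.
\bibitem[Clarkson et al.(2012)]{CHW12} K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. \emph{Journal of the ACM}, 2012.
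\bibitem[DeGroot(1959)]{D59} M. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 1959.
\bibitem[Du et al.(2021)]{DHKLL21} S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. \emph{ICLR}, 2021.
\bibitem[Grigoriadis and Khachiyan(1995)]{GK95} M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 1995.
\bibitem[Hanashiro et al.(2026)]{HSJ26} R. Hanashiro, A. Shetty and P. Jaillet. Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv preprint, 2026.
\bibitem[Hanneke and Kpotufe(2022)]{HK22} S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 2022.
\bibitem[Hanneke and Xu(2026)]{HX26} S. Hanneke and M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
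\bibitem[Hazan and Koren(2012)]{HK12} E. Hazan and T. Koren. Linear regression with limited observation. \emph{ICML}, 2012.
\bibitem[Levin(1987)]{L87} L. Levin. One-way functions and pseudorandom generators. \emph{Combinatorica}, 1987.
\bibitem[Tripuraneni et al.(2020)]{TJJ20} N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. \emph{NeurIPS}, 2020.
\bibitem[van Opheusden et al.(2020)]{OAM20} B. van Opheusden, L. Acerbi and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. \emph{PLoS Computational Biology}, 2020.
\bibitem[Wang et al.(2023)]{WCJD23} Y. Wang, Y. Chen, K. Jamieson and S. Du. Improved active multi-task representation learning via Lasso. \emph{ICML}, 2023.
\bibitem[Wyner(1975)]{W75} A. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 1975.
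\bibitem[Zhan et al.(2024)]{ZUKLS24} W. Zhan, M. Uehara, N. Kallus, J. Lee and W. Sun. Provable offline preference-based reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Zhu et al.(2023)]{ZJJ23} B. Zhu, M. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Notations}\label{app:not}

We specify the parameters of Algorithm~\ref{alg:rel} for accuracy $\gamma\le1$ and confidence $\delta$. Put
\[
\tau=\gamma/28,\qquad W=\lceil\kappa\log(L/\tau)\rceil,\qquad G=\sum_{i=1}^W\frac1i.
\]
Then $W\ge\kappa$ and $B\le G\le1+\log W$. Let $J$ be the least integer with $2^J\tau\ge4B$, so that $2^J\le8B/\tau$. Let $h$ be the least positive integer with
\begin{equation}\label{eq:h}
h\ge4(J+1)\Big((2k+4)\log(2\cdot4^Jh+1)+\log\frac{16(J+1)}{\delta}\Big).
\end{equation}
Then $h=\tO(k)$, and the panel size is $P=h\sum_{j=0}^J4^j=\tO(k\gamma^{-2})$. Finally, put
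\[
n_i=\Big\lceil\frac{2G^2w_i^2}{\tau^2}\log\frac{8P}\delta\Big\rceil,\qquad
\eta=\frac{\tau}{32G^2L},\qquad
T=\Big\lceil\frac{8L}{\eta\tau}\log\frac{32(P+M)}\delta\Big\rceil.
\]
We write $\bar f_m(x)=\E[\Logit(m,x)]$ and $\bar f_\nu=\sum_m\nu_m\bar f_m$.

\section{Proof of Theorems~\ref{thm:rel} and~\ref{thm:main}}\label{app:upper}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Estimation of logits]\label{lem:logit}
We have $|\Logit(m,x)|\le G$ and $|\bar f_m(x)-f_m(x)|\le\tau/L$.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:logit}. With $p=\mu(f_m(x))$,
\[
\bar f_m(x)=\sum_{i=1}^W\frac{p^i-(1-p)^i}{i},\qquad
f_m(x)=\log\frac p{1-p}=\sum_{i=1}^\infty\frac{p^i-(1-p)^i}{i}.
\]
Since $p(1-p)\ge1/\kappa$, both $p$ and $1-p$ are at most $1-1/\kappa$. The tail of the series is therefore at most $(\kappa/W)e^{-W/\kappa}\le\tau/L$ in absolute value.
\end{proof}

\begin{lemma}[The panel norm]\label{lem:panel}
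For every fixed $g$, we have $\E\|g\|_{(h)}\le3\|g\|$. Moreover, with probability at least $1-\delta/4$,
\[
\Err(\nu)\le4\max\{\|f_\nu-f_0\|_{(h)},\tau\}\qquad\text{for all }\nu\in\mathbb R^M.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A fixed function.} For every $t>0$,
\[
\|g\|_{(h)}\le t+\frac1h\sum_iw_i|g(x_i)|\,\one\{w_i|g(x_i)|>t\}.
\]
The right side has expectation
\[
t+\E\Big[|g|\sum_{j=0}^J2^j\one\{2^j<|g|/t\}\Big]\le t+2\|g\|^2/t.
\]
Letting $t$ decrease to $\|g\|$ proves the first claim.

\textbf{Step 2: Uniform tail bounds.} Map $x$ into $\mathbb R^{k+1}$ by evaluating $f_0$ and $k$ functions that span the sources. Each set $\{|f_\nu-f_0|>t\}$ is the preimage of a union of two affine halfspaces. By Sauer's lemma, these sets cut out at most $(n+1)^{2k+4}$ subsets of any $n$ points. Apply Lemma~\ref{lem:vc} to each level with confidence $\delta/(4(J+1))$. By \eqref{eq:h}, with probability at least $1-\delta/4$ we have, for all $j$, all $t>0$ and all $g=f_\nu-f_0$,
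\begin{equation}\label{eq:tail}
4^jQ(|g|>2^jt)\le\frac{2K_j}h+\frac1{J+1}.
\end{equation}
Here $K_j$ counts the points of level $j$ with $w_i|g(x_i)|>t$.

\textbf{Step 3: Summing over levels.} Take $t=\max\{\|g\|_{(h)},\tau\}$. Then $\sum_jK_j<h$, so the left sides of \eqref{eq:tail} sum to at most $3$. Since $2^Jt\ge4B$, we have pointwise
\[
\min\{g^2,16B^2\}\le t^2+3t^2\sum_{j=0}^{J-1}4^j\one\{|g|>2^jt\}.
\]
Hence $\Err(\nu)^2\le10t^2$.
\end{proof}

\begin{lemma}[Solving the game]\label{lem:game}
Condition on the panel and on $z=(z_i)$. With probability at least $1-\delta/4$,
\[
\|\bar f_{\hat\nu}-z\|_{(h)}\le\min_{\|\nu\|_1\le L}\|\bar f_\nu-z\|_{(h)}+\tau.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The payoff matrix.} Let $\mathbf A$ have entry $\sigma w_i(\omega\bar f_m(x_i)-z_i/L)$ in row $(i,\sigma)$ and column $(m,\omega)$. The map $\nu(p)_m=L(p(m,+1)-p(m,-1))$ sends the simplex onto $\{\|\nu\|_1\le L\}$. The maximum of a linear function over $\mathcal Q$ is the average of its $h$ largest coefficients. Since $P\ge h$, this gives
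\begin{equation}\label{eq:game}
L\max_{q\in\mathcal Q}q^\top\mathbf Ap=\|\bar f_{\nu(p)}-z\|_{(h)}.
\end{equation}

\textbf{Step 2: The estimates.} Given the past, $v_t$ has mean $\mathbf A^\top q_t$, and its entries are bounded by $2G$. A point of level $j$ is selected with probability $4^{-j}=w_i^2$. Thus $u_t$ has mean $\mathbf Ap_t$, and each of its entries has second moment at most $w_i^2\cdot w_i^{-2}\cdot4G^2=4G^2$. These entries are bounded by $2^{J+1}G\le16G^2/\tau\le1/\eta$.

\textbf{Step 3: The duality gap.} Apply Lemma~\ref{lem:omd} to $u_t$ and to $-v_t$, each with $V=4G^2$ and confidence $\delta/8$. Add the two bounds and divide by $T$. The average iterates satisfy
\[
\max_{q\in\mathcal Q}q^\top\mathbf A\bar p-\min_p\bar q^\top\mathbf Ap
\le16\eta G^2+\frac4{\eta T}\log\frac{32(P+M)}\delta\le\frac\tau L.
\]
Since $\bar q\in\mathcal Q$ and $\hat\nu=\nu(\bar p)$, the claim follows from \eqref{eq:game}.
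\end{proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
\textbf{Step 1: Accuracy.} By Hoeffding's inequality, with probability at least $1-\delta/4$ we have $w_i|z_i-\bar f_0(x_i)|\le\tau$ for all $i$. Lemma~\ref{lem:logit} then gives $\|z-f_0\|_{(h)}\le2\tau$. It also gives $\|\bar f_\nu-f_\nu\|_{(h)}\le\tau$ whenever $\|\nu\|_1\le L$. Let $\nu^\circ$ minimize $\|f_\nu-f_0\|$ over this ball. By Lemma~\ref{lem:game} and the triangle inequality,
\[
\|f_{\hat\nu}-f_0\|_{(h)}\le\|f_{\nu^\circ}-f_0\|_{(h)}+7\tau.
\]
Set $\xi=4\|f_{\nu^\circ}-f_0\|_{(h)}$. Lemma~\ref{lem:panel} yields $\Err(\hat\nu)\le28\tau+\xi=\gamma+\xi$ and $\E\xi\le12\|f_{\nu^\circ}-f_0\|$. The total failure probability is at most $3\delta/4$.

\textbf{Step 2: Cost.} Since $\sum_iw_i^2=h(J+1)$, the number of target labels is
\[
W\sum_in_i\le W\big(P+2G^2h(J+1)\tau^{-2}\log(8P/\delta)\big)=\tO(\kappa k\gamma^{-2}).
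\]
The number of source labels is $WT(M+h(J+1))=\tO(\kappa L^2M\gamma^{-2})$, because $k\le M$. The projection onto $\mathcal Q$ caps the largest entries at $1/h$ and rescales the others. It can be computed by sorting, so the running time is polynomial in $M,L,\kappa,1/\gamma$ and $\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\tau=\gamma/280$. Condition on an output with $\Err(\hat\nu)\le\gamma/10$.

\textbf{Step 1: The simulated labels.} Let each average in Algorithm~\ref{alg:pol} use $\lceil2L^2G^2\log(4LG/\tau)\rceil$ copies. Given $x$, write the average as $\bar f_{\hat\nu}(x)+\zeta$. Then $\E\zeta=0$ and $|\zeta|\le2LG$, and Hoeffding's inequality gives $\PP(|\zeta|>B)\le\tau/(2LG)$. Since $|f_0|\le B$,
\[
\big|\E\,\clip_{2B}(f_0(x)+\zeta)-f_0(x)\big|\le\E\big[|\zeta|\one\{|\zeta|>B\}\big]\le\tau.
\]
Clipping is $1$-Lipschitz and its range has length $4B$, so
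\[
\big|Y-\clip_{2B}(f_0(x)+\zeta)\big|\le\min\{|f_{\hat\nu}(x)-f_0(x)|,4B\}+\tau.
\]
Thus $g(x)=\E[Y\mid x]$ satisfies $\|g-f_0\|\le\Err(\hat\nu)+2\tau\le\gamma/9$.

\textbf{Step 2: Regression.} Apply Lemma~\ref{lem:ls} with $b=2B$, $f^\circ=f_0$ and $\alpha=c\gamma^2/B$. With $\tO(D\gamma^{-2})$ comparisons, we have with probability at least $1-\delta/2$ that
\[
\|\hat f-g\|^2\le3(\gamma/9)^2+\gamma^2/20\le(\gamma/3)^2.
\]
Hence $\|\hat f-f_0\|\le\gamma/2$. Each comparison takes $\tO(\kappa L^2)$ source labels and no target labels. Together with Theorem~\ref{thm:rel}, this gives the budgets. A panel point receives at most $2WT$ labels from one source, which gives the replication bound.

\textbf{Step 3: Pessimism.} We have $r_0\in\mathcal C$, and $\|f_r-f_0\|\le\gamma$ for all $r\in\mathcal C$. By Assumption~\ref{as:class},
\[
V_{r_0}(\hat\pi)\ge\inf_{r\in\mathcal C}V_r(\hat\pi)\ge\inf_{r\in\mathcal C}V_r(\pi^*)\ge V_{r_0}(\pi^*)-\sqrt{C^*}\gamma=V_{r_0}(\pi^*)-\varepsilon.\qedhere
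\]
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{The Hard Instances}

There are $S$ prompts and $\rho$ is uniform. The responses are $+1,-1,a^1,a^2$, and $\pi_{\rm ref}\equiv a^2$. A comparison is $(s,a^1,a^2)$ with $s$ uniform. For $g:[S]\to[-1,1]$ define the reward $r[g]$ by
\[
r[g](s,a^2)=0,\qquad r[g](s,a^1)=B-1+g(s),\qquad r[g](s,\pm1)=B+1\pm\sqrt{C^*}g(s).
\]
Thus $f_{r[g]}=B-1+g$. Put $\lambda=8\gamma\le1$ and $\lambda'=2\lambda/L$. Given a list $\mathcal H$ of at most $e^D$ patterns $\chi\in\{\pm1\}^S$, let $\mathcal R=\{r[\lambda\chi]:\chi\in\mathcal H\}$.

If $r_0=r[\lambda\chi]$, then $\pi^*=\chi$, and every other response loses at least $16\varepsilon$. So an $\varepsilon$-optimal policy \emph{matches} $\chi$, meaning that it agrees with $\chi$ on at least $15/16$ of the prompts. Assumption~\ref{as:class} holds because
\[
V_{r_0}(\pi^*)-V_{r[g]}(\pi^*)=\sqrt{C^*}\,\E[\chi(\lambda\chi-g)]\le\sqrt{C^*}\|\lambda\chi-g\|.
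\]
Call $\mathcal H$ \emph{spread} if every policy matches at most an $e^{-D/4}$ fraction of it.

For $m\ge2$, let $\PP_{\chi,m}$ be the law of a run in which the target is $r[\lambda\chi]$, source $m$ is $r[\lambda'\chi]$, and all other sources are $r[0]$. Here $f_0=\frac L2f_m-(\frac L2-1)f_1$, and the sources lie in $\mathrm{span}\{1,\chi\}$. So this is a valid instance. We also use two auxiliary laws. Under $\PP_{\chi,0}$ the target is $r[\lambda\chi]$ and all sources are $r[0]$. Under $\PP_\varnothing$ all tasks are $r[0]$. Write $\bar\PP_j$ for the average of $\PP_{\chi,j}$ over $\chi\in\mathcal H$.

Let $N_m$ be the number of labels from source $m$. Given $m$ and an integer $b\ge0$, the \emph{stopped run} halts when label $b+1$ is requested from source $m$. The function $\log\mu'$ is $1$-Lipschitz, so $\mu'\le e^2/\kappa$ on $[B-2,B]$. By Taylor's theorem, the divergence between labels with logits $B-1+t$ and $B-1$ is at most $4t^2/\kappa$ for $|t|\le1$. The chain rule then gives, for stopped runs and $j\in\{0,m\}$,
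\begin{equation}\label{eq:K}
\KL(\PP_{\chi,j}\|\PP_\varnothing)\le4(n\lambda^2+b\lambda'^2)/\kappa\le D/400,
\end{equation}
provided that $n\le c\kappa D\gamma^{-2}$ and $b\le c\kappa L^2D\gamma^{-2}$.

\begin{lemma}[Sampling the relevant source]\label{lem:heavy}
If $\mathcal H$ is spread and \eqref{eq:K} holds, then every successful algorithm has $\bar\PP_m(N_m>b)\ge0.7$ for all $m\ge2$.
\end{lemma}

\begin{proof}
Draw $\chi$ uniformly from $\mathcal H$. Let $E$ be the event that the stopped run outputs a policy that matches $\chi$. If the run follows $\PP_\varnothing$, it is independent of $\chi$, and $E$ has probability at most $e^{-D/4}$. If it follows $\PP_{\chi,m}$, Lemma~\ref{lem:fano} bounds the probability of $E$ by
\begin{equation}\label{eq:fano}
\frac{D/400+\log2}{D/4}\le0.02.
\end{equation}
The full run succeeds with probability at least $3/4$, and the claim follows.
\end{proof}

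Since $\sum_mN_m\le N$ on every run, any law $\PP$ of the run satisfies
\begin{equation}\label{eq:count}
\min_{m\ge2}\PP(N_m>b)\ge1/4\quad\Longrightarrow\quad N\ge(M-1)(b+1)/4.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: Source labels.} Take $S=\lceil D\rceil$ and $\mathcal H=\{\pm1\}^S$. By Hoeffding's inequality, a policy matches at most an $e^{-S/4}$ fraction of the patterns. So $\mathcal H$ is spread. Lemma~\ref{lem:heavy} with $b=\lfloor c\kappa L^2D\gamma^{-2}\rfloor$ gives $N\ge b+1$. For a fixed allocation it gives $N_m\ge b+1$ for all $m\ge2$, which proves (c).

Now take $b=\lfloor c\kappa L^2\gamma^{-2}\rfloor$. For stopped runs, $\KL(\PP_{\chi,m}\|\PP_{\chi,0})\le4b\lambda'^2/\kappa\le1/8$. Pinsker's inequality and Lemma~\ref{lem:heavy} give $\bar\PP_0(N_m>b)\ge0.45$. By \eqref{eq:count}, $N\gtrsim\kappa L^2M\gamma^{-2}$. Together with the previous bound, this proves (b).

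\textbf{Step 2: Target labels.} Let $S$ be the largest power of two with $S\le k-1$, and let $\mathcal H=\{\pm1\}^S$. Let $\psi_1,\dots,\psi_S$ be the Walsh basis. Source $1+j$ is $r[\psi_j]$ for $j\in[S]$, and the other sources are $r[0]$. Write $\chi=\sum_j\hat\chi_j\psi_j$, so that $\sum_j|\hat\chi_j|\le\sqrt S$. The target $r[\lambda\chi]$ satisfies
\[
f_0=f_1+\lambda\sum_j\hat\chi_j(f_{1+j}-f_1).
\]
The coefficients have $\ell_1$-norm at most $1+2\lambda\sqrt k\le L$, so the instance is valid.

The sources do not depend on $\chi$. Replacing the target by $r[0]$ changes the law of the run by a divergence of at most $4n\lambda^2/\kappa$. After this replacement, the output matches a uniform $\chi$ with probability at most $\min\{1/2,e^{-S/4}\}$. Lemma~\ref{lem:fano} gives
\[
4n\lambda^2/\kappa\ge\max\{1/8,\ 3S/16-\log2\}\gtrsim k.
\]
This proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:fresh}}

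In the rest of this appendix $B=1$, and labels are written as $y\in\{\pm1\}$. Put $\theta=\tanh(\lambda/2)$ and $\theta'=\tanh(\lambda'/2)$. Relative to a fair sign, a target label has density $1+\theta y\chi(s)$. A label from the relevant source has density $1+\theta'y\chi(s)$.

Let $d=\lceil D\rceil$ and let the prompts be $\{0,1\}^d$. Let $\mathcal H$ consist of the parities $\chi_w(s)=(-1)^{\langle w,s\rangle}$ with $w\in\{0,1\}^d$. A parity is a fixed piecewise linear function of $\langle w,s\rangle$. It is therefore a one-hidden-layer ReLU network whose only free weights are $w$. Distinct parities disagree on half of the prompts, so a policy matches at most one, and $\mathcal H$ is spread.

Take $b=\lfloor cL^2D\gamma^{-2}\rfloor$. A stopped fresh run is a function of $n$ i.i.d.\ target samples, $b$ i.i.d.\ samples from source $m$, and randomness that does not depend on $\chi$. Since the parities are orthonormal, the chi-square divergence of $\bar\PP_m$ from $\PP_\varnothing$ on stopped runs is at most
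\[
4^{-d}\sum_{\chi,\chi'\in\mathcal H}\big(1+\theta^2\E[\chi\chi']\big)^n\big(1+\theta'^2\E[\chi\chi']\big)^b-1
\le2^{-d}e^{n\theta^2+b\theta'^2}\le e^{-D/2}.
\]
The total variation distance is thus below $0.01$. Lemma~\ref{lem:heavy} gives $\PP_\varnothing(N_m>b)\ge0.69$ for all $m\ge2$, and \eqref{eq:count} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:limited}(b)}

By Theorem~\ref{thm:lower}(b), it suffices to prove $N\gtrsim M(b+1)$ for
\[
b=\Big\lfloor\frac{cL^2}{\gamma^2}\min\Big\{D,\frac{L^2}{(R-1)\gamma^2}\Big\}\Big\rfloor.
\]
We may assume that $N\le N_0:=MDL^2\gamma^{-2}$. Take $S=\lceil200N_0^2\rceil$. We now also halt the stopped run if a new draw repeats an earlier prompt. This has probability at most $(N+n)^2/(2S)\le0.01$. In a stopped run, each prompt then receives at most $R$ labels from source $m$, and \eqref{eq:K} still holds. Let $\PP_j^\circ$ be the average of $\PP_{\chi,j}$ over \emph{all} $\chi\in\{\pm1\}^S$.

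\begin{lemma}[A small class that looks random]\label{lem:list}
There is a spread list $\mathcal H$ of at most $e^D$ patterns with the following property. For every algorithm with these budgets, every $m\ge2$ and $j\in\{0,m\}$, the laws $\bar\PP_j$ and $\PP_j^\circ$ of the stopped run are within $0.03$ in total variation.
\end{lemma}

\begin{proof}
The proof is a soft-covering argument \citep{W75}, made uniform over adaptive algorithms.

\textbf{Step 1: Choosing the list.} The density $\Lambda_\chi$ of $\PP_{\chi,j}$ with respect to $\PP_\varnothing$ is a product of at most $n+b$ factors of the form $1\pm\theta\chi(s)$ or $1\pm\theta'\chi(s)$. As a function of $\chi$, it is one of at most $(4S+1)^{n+b}$ functions. Draw $H=\lfloor e^D\rfloor$ independent uniform patterns. For each of these functions, Hoeffding's inequality shows that
\begin{equation}\label{eq:list}
\frac1H\sum_{\chi\in\mathcal H}\min\{\Lambda_\chi,e^{D/4}\}\ge\E_{\chi\sim\{\pm1\}^S}\min\{\Lambda_\chi,e^{D/4}\}-0.01
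\end{equation}
fails with probability at most $\exp(-2\cdot10^{-4}He^{-D/2})$. The quantity $(n+b)\log(4S+1)$ is bounded by a polynomial in $MDL/\gamma$. Since $D\ge c_1\log(ML/\gamma)$, all the inequalities \eqref{eq:list} hold together with probability at least $3/4$.

Some two patterns differ on at most $S/8$ prompts with probability at most $H^2e^{-9S/32}\le1/4$. If this does not happen, a policy matches at most one pattern, and the list is spread. Fix a list with both properties.

\textbf{Step 2: Comparing the laws.} By \eqref{eq:list}, the density of $\PP_j^\circ$ exceeds that of $\bar\PP_j$ by at most $0.01+\E_\chi[\Lambda_\chi\one\{\Lambda_\chi>e^{D/4}\}]$. Integrating against $\PP_\varnothing$, the total variation distance is at most
\[
0.01+\E_\chi\,\PP_{\chi,j}(\Lambda_\chi>e^{D/4}).
\]
By Markov's inequality, $\PP_\varnothing(\Lambda_\chi>e^{D/4})\le e^{-D/4}$. So \eqref{eq:K} and Lemma~\ref{lem:fano} bound the last probability by $0.02$, as in \eqref{eq:fano}.
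\end{proof}

\begin{lemma}[Detecting a random pattern]\label{lem:detect}
For stopped runs, $\KL(\PP_0^\circ\|\PP_m^\circ)\le0.02$.
\end{lemma}

\begin{proof}
We may assume $b\ge1$, since otherwise the two laws coincide.

\textbf{Step 1: The chain rule.} At any time, let $u_s$ be $\lambda'/2$ times the sum of the labels from source $m$ on prompt $s$. Let $v_s$ be $\lambda/2$ times the sum of the target labels on $s$. The posterior of $\chi$ is a product measure. The posterior mean of $\chi(s)$ is $\tanh v_s$ under $\PP_0^\circ$, and $\tanh(u_s+v_s)$ under $\PP_m^\circ$.

The conditional means of a new label on $s$ therefore differ by at most $\theta'(|u_s|+|\tanh v_s|)$ for source $m$, and by at most $\theta|u_s|$ for the target. For the other sources they agree. Two signs with means $z,z'\in[-1/2,1/2]$ have divergence at most $2(z-z')^2$. With expectations under $\PP_0^\circ$, we obtain
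\begin{equation}\label{eq:chain}
\KL(\PP_0^\circ\|\PP_m^\circ)\le\lambda'^2\,\E\sum_{\text{labels from }m}\big(u_s^2+\tanh^2v_s\big)+\lambda^2\,\E\sum_{\text{target labels}}u_s^2.
\end{equation}
Each term is evaluated at the requested prompt, just before the label arrives.

\textbf{Step 2: The source labels.} Under $\PP_0^\circ$, both $u_s$ and $\tanh v_s$ are martingales that start at zero. The first moves by $\lambda'/2$ at each label from source $m$ on $s$. The second moves by at most $\lambda/2$ at each target label on $s$. Doob's $L^2$ inequality gives
\[
\sum_s\E\sup u_s^2\le b\lambda'^2,\qquad\sum_s\E\sup\tanh^2v_s\le n\lambda^2,
\]
where the suprema are over time. A prompt receives at most $R$ labels from source $m$, and $u_s=0$ before the first one. So the first term of \eqref{eq:chain} is at most $(R-1)b\lambda'^4+Rn\lambda^2\lambda'^2$.

\textbf{Step 3: The target labels.} Under $\PP_0^\circ$ the labels from source $m$ are independent fair signs. Generate them in advance as $b$ sequences, and use the $i$th sequence for the $i$th distinct prompt sent to source $m$. Every nonzero value of $2u_s/\lambda'$ is then one of at most $b^2$ partial sums, each with at most $R$ terms. The sub-Gaussian maximal inequality gives $\E\max u_s^2\lesssim R\lambda'^2\log(2b)$. If $R\ge2$, then $\log(2b)\lesssim\log(L/\gamma)$. If $R=1$, then $u_s^2\le\lambda'^2$ always. In both cases,
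\[
\KL(\PP_0^\circ\|\PP_m^\circ)\lesssim(R-1)b\lambda'^4+Rn\lambda^2\lambda'^2\log(L/\gamma).
\]
By the choice of $b$ and the hypothesis on $n$, this is at most $0.02$ when $c$ is small.
\end{proof}

By the two lemmas and Pinsker's inequality, the laws $\bar\PP_m$ and $\bar\PP_0$ of the stopped run are within $0.16$ in total variation. Lemma~\ref{lem:heavy} and the bound on repeated prompts give $\bar\PP_0(N_m>b)\ge0.7-0.01-0.16\ge1/4$. Now \eqref{eq:count} proves Theorem~\ref{thm:limited}(b).\qed

\section{Proof of Theorem~\ref{thm:limited}(a)}\label{app:limited}

\subsection{Learning All Sources}

\begin{lemma}[Verifying one task]\label{lem:test}
Let a task have preference probability $p(x)$, let $\hat p:\mathcal X\to[0,1]$ be given, and put $\Delta=p-\hat p$. Let $R\ge2$ and $\alpha\in(0,1]$. With replication $R$ and $\tO(\alpha^{-2}+\alpha^{-4}/R)$ labels, one can compute $\hat\Gamma\ge0$ such that, with probability at least $1-\delta$,
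\[
\hat\Gamma\le c_1(\|\Delta\|^2+\alpha^2)\qquad\text{and}\qquad\|\Delta\|^2\le c_1(\hat\Gamma+\alpha^2).
\]
Here and in the next lemma, $\tO$ also hides logarithms of $1/\alpha$.
\end{lemma}

\begin{proof}
Let $\ell$ be a large constant times $\log(2/(\alpha\delta))$. Let $J\ge0$ be the largest integer with $4^J\le\min\{R/2,\alpha^{-2}\}$, and put $\tau_j=2^{-j}\sqrt\ell$ for $0\le j\le J$. Let $\Delta_j(x)$ be the mean of $4^j$ labels on $x$, minus $\hat p(x)$. It differs from $\Delta(x)$ by more than $\tau_j$ with probability at most $\epsilon_0:=2e^{-2\ell}\le\alpha^2/(2\ell)$.

\textbf{Step 1: Large errors.} Let $\beta_j=\PP(|\Delta_j(x)|>2\tau_j)$ for $x\sim Q$. Then
\[
\tfrac12Q(|\Delta|>3\tau_j)\le\beta_j\le Q(|\Delta|>\tau_j)+\epsilon_0.
\]
Since $|\Delta|\le1\le\tau_0$, we have pointwise
\[
\sum_j\tau_j^2\one\{|\Delta|>\tau_j\}\le\tfrac43\Delta^2,\qquad
\Delta^2\one\{|\Delta|>3\tau_J\}\le36\sum_j\tau_j^2\one\{|\Delta|>3\tau_j\}.
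\]

\textbf{Step 2: Small errors.} Let $U$ be the product of two independent copies of $\clip_{4\tau_J}(\Delta_J(x))$ on the same $x\sim Q$. This takes $2\cdot4^J\le R$ labels. We have $\E U=\|\psi\|^2$, where $\psi(x)=\E[\clip_{4\tau_J}(\Delta_J(x))\mid x]$. If $|\Delta(x)|\le3\tau_J$, then $|\psi(x)-\Delta(x)|\le\epsilon_0$. Otherwise $|\psi(x)|\le\frac43|\Delta(x)|$. Together with Step 1, this shows that $\Gamma=\sum_j\tau_j^2\beta_j+\E U$ satisfies
\[
\Gamma\lesssim\|\Delta\|^2+\alpha^2,\qquad\|\Delta\|^2\lesssim\Gamma+\alpha^2.
\]

\textbf{Step 3: Estimating $\Gamma$.} Estimate $\beta_j$ by its frequency $\hat\beta_j$ on $s_j=\lceil\ell(J+1)\tau_j^2/\alpha^2\rceil$ new comparisons. Chernoff's bound gives $\hat\beta_j\le2\beta_j+\ell/s_j$ and $\beta_j\le2\hat\beta_j+2\ell/s_j$, except with probability $2e^{-\ell}$. Note that $\sum_j\tau_j^2\ell/s_j\le\alpha^2$.

Since $|U|\le16\tau_J^2$, the mean $\hat U$ of $\lceil512\ell\tau_J^4/\alpha^4\rceil$ copies of $U$ is within $\alpha^2$ of $\E U$, except with probability $2e^{-\ell}$. So $\hat\Gamma=\sum_j\tau_j^2\hat\beta_j+\max\{\hat U,0\}$ has the stated properties, with failure probability at most $2(J+2)e^{-\ell}\le\delta$. The number of labels is $\tO(\alpha^{-2}+4^{-J}\alpha^{-4})=\tO(\alpha^{-2}+\alpha^{-4}/R)$.
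\end{proof}

The next lemma uses no linear structure. Its proof also applies when each task has its own distribution of comparisons.

\begin{lemma}[Learning all sources]\label{lem:all}
Suppose that the preference probabilities $(p_1,\dots,p_M)$ lie in a known class $\mathcal P$ of $[0,1]$-valued functions of $(m,x)$, of complexity $D'$. With replication $R\ge2$ and
\[
\tO\big((D'+M)\alpha^{-2}+M\alpha^{-4}/R\big)
\]
labels, one can find $\hat p_1,\dots,\hat p_M$ such that $\max_m\|\hat p_m-p_m\|\le\alpha$ with probability at least $1-\delta$. The estimates are coordinates of at most $1+\log_2M$ members of $\mathcal P$.
\end{lemma}

\begin{proof}
Put $\alpha_0=\alpha/(2c_1)$, with $c_1\ge1$ from Lemma~\ref{lem:test}. Start with $I=[M]$ and repeat the following round at most $1+\lfloor\log_2M\rfloor$ times.

Collect $\tO(D'\alpha_0^{-2})$ fresh labels, each from a uniformly random task in $I$, and fit $\hat p\in\mathcal P$ by least squares. By Lemma~\ref{lem:ls}, the average of $\|\hat p_m-p_m\|^2$ over $I$ is at most $\alpha_0^2/2$. So at least half of the tasks in $I$ have error at most $\alpha_0$. Apply Lemma~\ref{lem:test} to each $m\in I$ with accuracy $\alpha_0$. If $\hat\Gamma\le2c_1\alpha_0^2$, keep $\hat p_m$ and remove $m$ from $I$.

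Every task with error at most $\alpha_0$ is removed, so $I$ is empty at the end. Every removed task has squared error at most $3c_1^2\alpha_0^2\le\alpha^2$. A union bound over the fits and tests completes the proof.
\end{proof}

\subsection{Proof of Main Theorem}

Put $\alpha=\gamma/(4\kappa^2L)$. Let $\mathcal P$ consist of the tuples $(\mu(g_1),\dots,\mu(g_M))$ in which all $g_m$ are bounded by $B$ and lie in one space from Assumption~\ref{as:rep}. This class has complexity $D+kM$.

\textbf{Step 1: The sources.} There are two ways to learn every $p_m=\mu(f_m)$ to accuracy $\alpha$, and we use the cheaper one. For $R\ge2$, Lemma~\ref{lem:all} takes $\tO((D+kM)\alpha^{-2}+M\alpha^{-4}/R)$ labels. Alternatively, sample all sources equally on fresh comparisons. By Lemma~\ref{lem:ls}, $\tO(M(D+k)\alpha^{-2})$ labels suffice to fit each source separately to accuracy $\alpha/2$. Then choose any member of $\mathcal P$ within $\alpha/2$ of all these fits. Such a member exists because the true tuple qualifies. Since $k\le D$, the cheaper option has the claimed cost.

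\textbf{Step 2: The target.} Put $\hat f_m=\mu^{-1}(\hat p_m)$. These functions are bounded by $B$, satisfy $\|\hat f_m-f_m\|\le\kappa\alpha$, and span a space of dimension $k'\le k(1+\log_2M)$. Consider the class
\[
\Big\{\mu\Big(\clip_B\Big(\sum_m\nu_m\hat f_m\Big)\Big):\|\nu\|_1\le L\Big\}.
\]
It has sup-norm $t$-nets of size at most $(3LB/t)^{k'}$ for $t\le1$. Its member at $\nu^*$ is within $\kappa L\alpha$ of $\mu(f_0)$. By Lemma~\ref{lem:ls}, least squares on $\tO(k\gamma^{-2})$ fresh target labels returns a member $\mu(\hat f)$ within $2\kappa L\alpha$ of $\mu(f_0)$. Hence $\|\hat f-f_0\|\le2\kappa^2L\alpha=\gamma/2$. Step 3 in the proof of Theorem~\ref{thm:main} now gives an $\varepsilon$-optimal policy.\qed

\section{Important Lemmas}

The results in this section are standard.

\begin{lemma}[Relative deviations]\label{lem:vc}
Suppose that a family of sets cuts out at most $\Pi(n)$ subsets of any $n$ points. Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. With probability at least $1-\delta$, every set $E$ in the family satisfies
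\[
Q(E)\le2Q_n(E)+4a,\qquad\text{where }a=\big(\log\Pi(2n)+\log(4/\delta)\big)/n.
\]
\end{lemma}

\begin{proof}
The relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{BBL05} states that $Q(E)-Q_n(E)\le2\sqrt{aQ(E)}$ for all $E$ with this probability. The right side is at most $Q(E)/2+2a$.
\end{proof}

\begin{lemma}[Exponential weights with noisy gains]\label{lem:omd}
Let $\mathcal K$ be a closed convex set of distributions on $[d]$ that contains the uniform distribution $q_1$. Let $q_{t+1}$ be the KL projection onto $\mathcal K$ of the distribution proportional to $q_te^{\eta u_t}$. Suppose that, given the past, $u_t$ has mean $g_t$, and its entries are bounded by $1/\eta$ and have second moment at most $V$. With probability at least $1-\delta$,
\[
\max_{q\in\mathcal K}\sum_{t=1}^T\langle q-q_t,g_t\rangle\le2\eta VT+\frac2\eta\log\frac{2d}\delta.
\]
\end{lemma}

\begin{proof}
For $q\in\mathcal K$, the Pythagorean inequality gives
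\[
\KL(q\|q_{t+1})\le\KL(q\|q_t)-\eta\langle q,u_t\rangle+\log\langle q_t,e^{\eta u_t}\rangle.
\]
Summing over $t$ yields $\eta\sum_t\langle q,u_t\rangle\le\log d+\sum_t\log\langle q_t,e^{\eta u_t}\rangle$.

We have $e^z\le1+z+z^2$ for $|z|\le1$. So the conditional means of $\langle q_t,e^{\eta u_t}\rangle$ and $e^{-\eta u_t(i)}$ are at most $e^{\eta\langle q_t,g_t\rangle+\eta^2V}$ and $e^{-\eta g_t(i)+\eta^2V}$. Apply Markov's inequality to the resulting supermartingales. With probability at least $1-\delta$,
\begin{align*}
\sum_t\log\langle q_t,e^{\eta u_t}\rangle&\le\eta\sum_t\langle q_t,g_t\rangle+\eta^2VT+\log(2/\delta),\\
\eta\sum_tg_t(i)&\le\eta\sum_tu_t(i)+\eta^2VT+\log(2d/\delta)\qquad\text{for all }i.
\end{align*}
Average the last line over $i\sim q$ and combine the three inequalities.
\end{proof}

\begin{lemma}[Least squares]\label{lem:ls}
Let $Y$ and all functions in $\mathcal G$ be bounded by $b$, and put $g(x)=\E[Y\mid x]$. Suppose that $\mathcal G$ contains a sup-norm $\alpha$-net of size $H$, and fix $f^\circ\in\mathcal G$. With probability at least $1-\delta$, the least squares fit $\hat f\in\mathcal G$ on $n$ i.i.d.\ samples satisfies
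\[
\|\hat f-g\|^2\le3\|f^\circ-g\|^2+12b\alpha+128b^2\log(2H/\delta)/n.
\]
\end{lemma}

\begin{proof}
Let $X_f=(f(x)-Y)^2-(g(x)-Y)^2$. Then $\E X_f=\|f-g\|^2$, $|X_f|\le4b^2$ and $\E X_f^2\le16b^2\E X_f$. For $t=1/(32b^2)$, it follows that $\E e^{\pm tX_f}\le\exp((\pm1+\frac12)t\E X_f)$. Write $\hat\E$ for the sample mean and put $a=\log(2H/\delta)/(tn)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\E X_f\le2\hat\E X_f+2a\ \text{ for all $f$ in the net},\qquad\hat\E X_{f^\circ}\le\tfrac32\E X_{f^\circ}+a.
\]
Replacing $\hat f$ by its nearest net point changes $X_{\hat f}$ by at most $4b\alpha$. Hence
\[
\E X_{\hat f}\le2\hat\E X_{\hat f}+12b\alpha+2a\le3\E X_{f^\circ}+12b\alpha+4a.\qedhere
\]
\end{proof}

\begin{lemma}[Change of measure]\label{lem:fano}
For any laws $\PP,\PP'$ and any event $E$,
\[
\KL(\PP\|\PP')\ge\max\Big\{2\big(\PP(E)-\PP'(E)\big)^2,\ \PP(E)\log\frac1{\PP'(E)}-\log2\Big\}.
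\]
\end{lemma}

\begin{proof}
By data processing it suffices to consider the indicator of $E$. The first bound is Pinsker's inequality. The second holds because binary entropy is at most $\log2$.
\end{proof}

\end{document}
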